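\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{Single-Sample Splitting at the Deterministic Rate, and the Oracle Complexity of Monotone Stochastic Generalized Equations with a Known Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
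We study the inclusion $0\in\E[A(x,\xi)]+B(x)$, where $B$ is maximal monotone, $A(\cdot,\xi)$ is Lipschitz, and the law of $\xi$ is known but need not be finitely supported. Existing stochastic splitting schemes need on the order of $\epsilon^{-2}$ evaluations of $A$ to bring the Fitzpatrick gap below $\epsilon$. We propose a scheme that learns a kernel control variate as it runs. Suppose each $A(\cdot,\xi)$ is monotone and the functions $A(x,\cdot)$ are bounded in the reproducing kernel Hilbert space of a bounded kernel. Then, with one sample per iteration and a constant steplength, the scheme converges almost surely and attains the deterministic rate $\Oh(1/k)$. It thus needs only $\Oh(1/\epsilon)$ evaluations. We then determine the dimension-free oracle complexity when $\xi$ is uniform on $[0,1]^d$ and $A(x,\cdot)$ has H\"older smoothness $s$. With $r=s/d$, it is $\Theta(\epsilon^{-\max\{1,\,2/(1+2r)\}})$, up to a logarithm when $r=1/2$. This is the cost of one deterministic inclusion plus one integral. If only the mean of $A$ is monotone, the complexity is $\Theta(\epsilon^{-(2+4r)/(1+4r)})$, which is larger for every $r$. Both upper bounds use $\Oh(1/\epsilon)$ resolvents, and the lower bounds hold for all randomized methods.
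\end{abstract}

\section{Introduction}
Generalized equations \cite{robinson} give a common form to optimality systems, variational inequalities and equilibrium models. When the data depend on a random element $\xi$ with law $P$, one obtains the stochastic generalized equation
\begin{align}\tag{SGE}
0\in T(x)\triangleq A(x)+B(x),\qquad A(x)\triangleq\E[A(x,\xi)],
\end{align}
in which $B:\R^n\rightrightarrows\R^n$ is maximal monotone and has a computable resolvent. We call the maps $A(\cdot,\xi):\R^n\to\R^n$ {\em scenarios}.

Cui and Shanbhag \cite{cs} solve (SGE) by running Tseng's splitting method on growing mini-batches. The Fitzpatrick gap then decays at the deterministic rate $\Oh(1/k)$, but accuracy $\epsilon$ takes $\Oh(\epsilon^{-2-\delta})$ samples, where $\delta>0$. They contrast this approach with SVRG and SAGA \cite{svrg,saga}, which reach deterministic rates through control variates but are designed for finite sums. This contrast raises two questions. Can the deterministic rate be reached on a general probability space without growing batches? If so, how many evaluations of $A$ does (SGE) really require?

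When $P$ is unknown, $\epsilon^{-2}$ samples are needed even for $A(x,\xi)=\xi$. However, in the control example and the experiments of \cite{cs}, as in much of stochastic programming, the modeler specifies $P$ and the expense lies in evaluating scenarios. We answer both questions in this setting.

\subsection{Two motivating examples}\label{sec:ex}
\noindent{\em (a) Two-stage Cournot games.} Suppose firm $i\in\{1,\dots,n\}$ has a smooth convex cost $c_i$, faces the price $p_0-p_1\sum_jx_j$ with $p_1>0$, and pays a recourse cost $\frac12(x_i-\xi_i)_+^2$, where $\xi_i\in[0,1]$. Equilibria solve (SGE) with $B$ a normal cone and
\[
A_i(x,\xi)=c_i'(x_i)+p_1\Big(x_i+\sum\nolimits_jx_j\Big)-p_0+(x_i-\xi_i)_+ .
\]
Every scenario is monotone, and each $A_i$ is a Lipschitz function of one coordinate of $\xi$.

\noindent{\em (b) Zero-sum games with simulated payoffs.} Suppose a payoff matrix $\Gamma(\xi)$ depends smoothly on a few physical parameters. Then $A(x,\xi)=(\Gamma(\xi)x_2,-\Gamma(\xi)^{\mathsf T}x_1)$, and $B$ is the normal cone of a product of simplices. Every scenario is monotone, but neither strong monotonicity nor co-coercivity is available.

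\subsection{Related work.}
\begin{table}[t]
\centering
\caption{Cost of reaching an expected gap $\epsilon$ ($r=s/d$)}\label{tab}
\begin{tabular}{l|l|l|c|c}
\hline
Scheme & Monotone & Dependence on $\xi$ & Resolvents & Evaluations of $A$\\ \hline
Mirror-prox \cite{jnt} & mean & black box & $\Oh(\epsilon^{-2})$ & $\Oh(\epsilon^{-2})$\\
(vr-SMFBS) \cite{cs} & mean & black box & $\Oh(\epsilon^{-1})$ & $\Oh(\epsilon^{-2-\delta})$\\ \hline
({\bf kcv-MFBS}) & scenarios & kernel space, or $r>1/2$ & $\Oh(\epsilon^{-1})$ & $\Theta(\epsilon^{-1})$\\
({\bf kcv-MFBS}) & scenarios & $r=1/2$ & $\Oh(\epsilon^{-1})$ & $\Oh(\epsilon^{-1}\log\epsilon^{-1})$\\
({\bf kcv-MFBS}) & scenarios & $r<1/2$ & $\Oh(\epsilon^{-1})$ & $\Theta(\epsilon^{-2/(1+2r)})$\\
({\bf icv-MFBS}) & mean & $r>0$ & $\Oh(\epsilon^{-1})$ & $\Theta(\epsilon^{-(2+4r)/(1+4r)})$\\ \hline
\end{tabular}
\end{table}

\noindent{\em (a) Black-box and finite-sum schemes.} Stochastic mirror-prox \cite{jnt} attains the black-box complexity $\Oh(\epsilon^{-2})$ for variational inequalities. Recent schemes reach this order, up to logarithms, for the residual as well \cite{jlz,yl}. For an average of $q$ maps, variance reduction gives $\Oh(q+\sqrt q/\epsilon)$ evaluations for the gap \cite{am} and for the residual \cite{zhou}; see \cite{hxz,zhou} for lower bounds. These guarantees deteriorate as $q$ grows. They do not give $\Oh(1/\epsilon)$ when the sum discretizes a continuous law, as in sample-average approximation \cite{css}.

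\noindent{\em (b) Schemes that exploit smoothness in $\xi$.} Bakhvalov \cite{bakh} showed that randomized integration of an $s$-smooth function of $d$ variables costs $\Theta(\epsilon^{-2/(1+2r)})$. Kernel control variates for a fixed integral are due to Oates, Girolami and Chopin \cite{ogc}. Quasi-Monte Carlo approximations of stochastic programs and variational inequalities are studied in \cite{hlr,mm}. The closest works concern smooth strongly convex minimization. Jadbabaie, Makur and Shah \cite{jms} interpolate the gradient in $\xi$ at each iteration. Nobile, Raviola and Schaeffer \cite{nrs} extend SAGA to a known continuous law by fitting a least-squares control variate to past gradients. We adopt their idea of learning the control variate along the trajectory. Without strong monotonicity, however, no contraction drives the iterates and the control variate toward their limits, so a different argument is needed.

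\subsection{Gaps and resolution.}
\begin{enumerate}
\item[(i)] {\em Growing batches.} To our knowledge, no earlier scheme for merely monotone (SGE) with a continuous law and persistent noise attains $\Oh(1/k)$ with a bounded number of samples per iteration. Ours uses one sample, evaluated at two points.
\item[(ii)] {\em Single-sample convergence.} The single-sample result of \cite{cs} asks for co-coercivity, strict monotonicity and diminishing steplengths. Under our assumptions on the scenarios none of these is needed, and the domain may be unbounded.
\item[(iii)] {\em Unknown complexity.} The costs of a deterministic inclusion and of an integral are both lower bounds for (SGE), but it was not known how they combine. We show that they add when the scenarios are monotone, and that they do not when only the mean is.
\end{enumerate}

\subsection{Outline and contributions.}
Section~\ref{sec:back} collects background. Section~\ref{sec:alg} states the main result, Theorem~\ref{thm:main}, which Table~\ref{tab} summarizes. It then proves the convergence and rate statements, including one for strongly monotone problems. The key step is to evaluate each sampled scenario a second time, at a point displaced by the error of the control variate. Monotonicity of that scenario produces a negative term proportional to the mean-squared error. This term absorbs the sampling noise, and only the regret of an online learner remains. Section~\ref{sec:low} proves the lower bounds.

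\subsection{Comments on the oracle model.}
Our oracle is stronger than that of \cite{cs}. The main scheme observes $\xi$, evaluates a scenario twice, and integrates a fixed kernel against $P$, although it uses only i.i.d.\ draws. The lower bounds also allow a method to choose $\xi$ adaptively. We count evaluations and resolvents, not arithmetic, and all constants are independent of $n$.

\section{Background}\label{sec:back}
\noindent{\em (a) Splitting.} We use Tseng's modified forward-backward step \cite{tseng} with the previous forward evaluation reused, as in \cite{mt}, and with an optional anchor $\tilde x_k$, as in \cite{am}. Let $y_{-1}=x_0$ and let $A_k$ be an estimate of $A(y_k)$ for $k\ge-1$. Given $\gamma>0$ and $\alpha\in[0,\frac12]$, set
\begin{align}\label{outer}
\begin{aligned}
y_k&=(\mathbf I+\gamma B)^{-1}\big((1-\alpha)x_k+\alpha\tilde x_k-\gamma A_{k-1}\big),\\
x_{k+1}&=y_k-\gamma(A_k-A_{k-1}).
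\end{aligned}
\end{align}
The output after $K$ iterations is $\bar x_K\triangleq\frac1K\sum_{k<K}y_k$. Standard facts on monotone operators are taken from \cite{bc}.

\noindent{\em (b) The gap function.} As in \cite{cs}, accuracy is measured by
\[
G(x)\triangleq\sup\{\ip{z}{x-y}:\ y\in\R^n,\ z\in T(y)\}.
\]
For maximal monotone $T$, this function is nonnegative and vanishes exactly on $T^{-1}(0)$ \cite{bd}.

\noindent{\em (c) Kernels.} By a {\em kernel} we mean a measurable positive semidefinite function $\kappa$ with $\kappa(\xi,\xi)\le1$ whose reproducing kernel Hilbert space $\Hs$ is separable. For $f\in\Hs^n$ let $\|f\|_\Hs^2=\sum_i\|f_i\|_\Hs^2$, so that $\|f(\xi)\|\le\|f\|_\Hs$. If $\kappa=\sum_la_l\kappa_l$ with $a_l>0$, and $f=\sum_lf_l$ with $f_l$ in the space $\Hs_l^n$ of $\kappa_l$, then \cite{aron}
\begin{equation}\label{aron}
\|f\|_\Hs^2\le\sum\nolimits_la_l^{-1}\|f_l\|_{\Hs_l}^2 .
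\end{equation}
We write $\ip{\cdot}{\cdot}_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P;\R^n)$. We also write $Pg=\int g\,dP$ and $\Var(g)=\|g-Pg\|_P^2$.

\section{Splitting Schemes with Control Variates}\label{sec:alg}
\subsection{Background and assumptions}
Let $\X$ be the closure of $\operatorname{dom}B$, which is convex, and let $x_0\in\X$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except that under Assumption~\ref{a4} they may depend on $d$ and $s$.

\begin{assumption}\label{a1}
The map $A(\cdot,\cdot)$ is measurable, $A(x_0,\cdot)\in L^2(P;\R^n)$, and every scenario is $L$-Lipschitz on $\R^n$. The mean $A$ is monotone and $B$ is maximal monotone.
\end{assumption}
\begin{assumption}\label{a2}
Every scenario is monotone on $\R^n$.
\end{assumption}
\begin{assumption}\label{a3}
The diameter of $\X$ is at most $D$.
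\end{assumption}
\begin{assumption}\label{a4}
The law $P$ is uniform on $[0,1]^d$, and $\|A(x,\cdot)-A(x)\|_{C^s}\le H$ for all $x\in\X$.
\end{assumption}
Here $s>0$. The bound $\|u\|_{C^s}\le H$ means that the partial derivatives of $u$ up to order $\lceil s\rceil-1$ are bounded by $H$, and that those of top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $H$. Values are measured in the Euclidean norm. We put $r\triangleq s/d$. Note that $T$ is maximal monotone under Assumption~\ref{a1}.

\begin{definition}[{\bf Oracle complexity}]
A method is given $n$, $B$ and the constants in the assumptions. It evaluates $A(x,\xi)$ at pairs $(x,\xi)$ that it chooses adaptively, possibly at random, and returns a point $\hat x$. The oracle complexity of a class of instances is the least number of evaluations with which some method guarantees $\E[G(\hat x)]\le\epsilon$ on every instance, in every dimension $n$.
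\end{definition}

\begin{theorem}[{\bf Oracle complexity of (SGE)}]\label{thm:main}
Fix $d,s,L,D,H$ and let $\epsilon\to0$.

\noindent(a) Under Assumptions~\ref{a1}--\ref{a4}, the oracle complexity is $\Theta(\epsilon^{-1})$ if $r>\frac12$, and
\[
\Theta\Big(\frac{LD^2}{\epsilon}+\Big(\frac{HD}{\epsilon}\Big)^{\frac{2}{1+2r}}\Big)\qquad\text{if } r<\tfrac12 .
\]
If $r=\frac12$, it is $\Omega(\epsilon^{-1})$ and $\Oh(\epsilon^{-1}\log\epsilon^{-1})$.

\noindent(b) Under Assumptions~\ref{a1}, \ref{a3} and \ref{a4}, the oracle complexity is, for every $r>0$,
\[
\Theta\Big(\frac{LD^2}{\epsilon}\Big(\frac{H^2}{L\epsilon}\Big)^{\frac1{1+4r}}\Big).
\]
The upper bounds are attained by schemes that access $B$ only through $\Oh(LD^2/\epsilon)$ resolvents.
\end{theorem}
The upper bounds are Corollary~\ref{cor:holder} and Proposition~\ref{prop:mean}. The lower bounds are proved in Section~\ref{sec:low}.

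We now define the {\em kernel control variate} scheme ({\bf kcv-MFBS}). Fix a kernel $\kappa$ and a batch size $N\ge1$, and choose
\begin{equation}\label{steps}
0<\gamma\le\frac1{400L},\qquad\lambda=\frac{50\gamma}{N},\qquad\text{so that}\quad\lambda L\le\frac1{8N}.
\end{equation}
Run \eqref{outer} with $\alpha=0$. At iteration $k$, for each $t\in I_k\triangleq\{kN,\dots,(k+1)N-1\}$ in turn, draw a fresh sample $\xi_t\sim P$ and compute
\begin{align}\label{inner}
\begin{aligned}
\hat e_t&=A(y_k,\xi_t)-g_t(\xi_t),\\
a_t&=A(y_k-\lambda\hat e_t,\xi_t)-g_t(\xi_t)+Pg_t,\\
g_{t+1}&=g_t+\tfrac18\big(1+\kappa(\cdot,\xi_t)\big)\hat e_t .
\end{aligned}
\end{align}
Then set $A_k=\frac1N\sum_{t\in I_k}a_t$. The initial control variate is the constant function $g_0\equiv A(x_0,\xi')$, where $\xi'\sim P$. To obtain $A_{-1}$, run one separate batch of \eqref{inner} at the point $x_0$ with $\lambda=0$, starting from $g_0$, and then reset the control variate to $g_0$.

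The integrals $Pg_t$ require only the kernel mean $\xi\mapsto P\kappa(\cdot,\xi)$. With $M\triangleq KN$, the first $K$ iterations use $K$ resolvents and $2M+N+1$ evaluations.

The update of $g_t$ is online kernel least squares \cite{ksw}, and the second evaluation is a same-sample extragradient step \cite{mksrm}. The analysis treats $g_t$ as a dual variable, like the multipliers of progressive hedging \cite{rw} or the table of Point-SAGA \cite{defazio}.

The suitability of the kernel is measured by
\[
\Phi_M(y)\triangleq\inf_{f\in\Hs^n}\big\{\|f\|_\Hs^2+M\Var\big(A(y,\cdot)-f\big)\big\},\qquad\bar\Phi_M\triangleq\sup_{y\in\X}\Phi_M(y).
\]
Taking $f=0$ gives $\Phi_M(y)\le M\Var(A(y,\cdot))$. If $A(y,\cdot)$ is a constant plus some $f\in\Hs^n$, then $\Phi_M(y)\le\|f\|_\Hs^2$ for every $M$.

\subsection{Convergence analysis under monotone scenarios}
We begin with a pathwise inequality for \eqref{outer}. Put
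\[
\zeta_k=A_k-A(y_k),\quad\Delta_k=\|x_k-y_k\|^2,\quad\Delta_k'=\|x_k-y_{k-1}\|^2,\quad Q_k=\Delta_k'+8\gamma^2\|\zeta_{k-1}\|^2 .
\]
Let $v_k=(1-\alpha)x_k+\alpha\tilde x_k$ and $b_k=(v_k-y_k)/\gamma-A_{k-1}$. Then $b_k\in B(y_k)$ and $x_{k+1}=v_k-\gamma(A_k+b_k)$.

\begin{lemma}\label{lem:outer}
Let Assumption~\ref{a1} hold and let $\gamma L\le\frac18$. For all $k\ge0$ and $y\in\R^n$,
\begin{align*}
2\gamma\ip{A_k+b_k}{y_k-y}\le{}&(1-\alpha)\|x_k-y\|^2+\alpha\|\tilde x_k-y\|^2-\|x_{k+1}-y\|^2+Q_k-Q_{k+1}\\
&-\tfrac14(\Delta_k+\Delta_k')-\alpha\|\tilde x_k-y_k\|^2+16\gamma^2\|\zeta_k\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
The left side equals
\[
2\ip{v_k-x_{k+1}}{y_k-y}=\|v_k-y\|^2-\|v_k-y_k\|^2-\|x_{k+1}-y\|^2+\Delta'_{k+1}.
\]
The map $v\mapsto\|v-y\|^2-\|v-y_k\|^2$ is affine. Hence the first two terms on the right equal
\[
(1-\alpha)(\|x_k-y\|^2-\Delta_k)+\alpha(\|\tilde x_k-y\|^2-\|\tilde x_k-y_k\|^2).
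\]
Next write $A_k-A_{k-1}=[A(y_k)-A(x_k)]+[A(x_k)-A(y_{k-1})]+\zeta_k-\zeta_{k-1}$. This gives
\[
\Delta'_{k+1}=\gamma^2\|A_k-A_{k-1}\|^2\le\tfrac1{16}(\Delta_k+\Delta_k')+4\gamma^2(\|\zeta_k\|^2+\|\zeta_{k-1}\|^2).
\]
Double this inequality and subtract $\Delta'_{k+1}$ to get
\[
\Delta'_{k+1}\le\tfrac18\Delta_k-\tfrac78\Delta_k'+Q_k-Q_{k+1}+16\gamma^2\|\zeta_k\|^2.
\]
The claim follows because $1-\alpha\ge\frac12$.
\end{proof}

Let $\F_t$ be generated by the initialization samples and by $\xi_0,\dots,\xi_{t-1}$. Then $x_k,y_k,b_k,Q_k$ are $\F_{kN}$-measurable. By induction, all iterates are square integrable. For $t\in I_k$ define
\[
e_t(\cdot)=A(y_k,\cdot)-g_t(\cdot),\qquad V_t=\|e_t\|_P^2,\qquad\bar a_t=\E[a_t\mid\F_t]=\int A(y_k-\lambda e_t(\xi),\xi)\,dP(\xi).
\]
Thus $\hat e_t=e_t(\xi_t)$. Assumption~\ref{a2} enters only through part (i) of the next lemma.

\begin{lemma}\label{lem:key}
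Let Assumptions~\ref{a1} and \ref{a2} hold. For $t\in I_k$, the following hold.

\noindent(i) For all $y\in\R^n$, $\ \ip{A(y)-\bar a_t}{y_k-y}\le-\frac78\lambda V_t+\lambda\ip{A(y,\cdot)-g_t}{e_t}_P$.

\noindent(ii) $\E[\|a_t-\bar a_t\|^2\mid\F_t]\le\frac{81}{64}V_t$ and $\ \E[\|\zeta_k\|^2\mid\F_{kN}]\le\frac3{N^2}\E\big[\sum_{j\in I_k}V_j\mid\F_{kN}\big]$.
\end{lemma}
\begin{proof}
Let $p(\xi)=y_k-\lambda e_t(\xi)$. By \eqref{steps},
\begin{equation}\label{pert}
\|A(p(\xi),\xi)-A(y_k,\xi)\|\le\tfrac1{8N}\|e_t(\xi)\|.
\end{equation}
(i) Integrating $\ip{A(p(\xi),\xi)-A(y,\xi)}{p(\xi)-y}\ge0$ over $\xi$ gives
\[
\ip{A(y)-\bar a_t}{y_k-y}\le-\lambda\ip{A(p(\cdot),\cdot)-A(y,\cdot)}{e_t}_P .
\]
Substitute $A(p(\cdot),\cdot)-A(y,\cdot)=[A(p(\cdot),\cdot)-A(y_k,\cdot)]+e_t-[A(y,\cdot)-g_t]$ and apply \eqref{pert}.

(ii) By \eqref{pert}, $\|a_t-Pg_t\|\le\frac98\|e_t(\xi_t)\|$, which gives the first bound. Also $\|\bar a_t-A(y_k)\|^2\le V_t/(64N^2)$. Now $\zeta_k$ is the average of the martingale differences $a_j-\bar a_j$ plus the average of the biases $\bar a_j-A(y_k)$. The second bound follows from $2\cdot\frac{81}{64}+\frac2{64}\le3$.
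\end{proof}

To track the control variate, let $\mathcal G=\R^n\times\Hs^n$, and for $\theta=(v,f)\in\mathcal G$ put $g_\theta=v+f$. Then $g_t=g_{\theta_t}$, where
\[
\theta_0=(A(x_0,\xi'),0),\qquad\theta_{t+1}=\theta_t+\tfrac18m_t,\qquad m_t=(\hat e_t,\kappa(\cdot,\xi_t)\hat e_t).
\]
Let $\bar m_t=\E[m_t\mid\F_t]$. The reproducing property and an expansion of the square give, for every $\theta\in\mathcal G$,
\begin{gather}
\ip{\theta-\theta_t}{\bar m_t}=\ip{g_\theta-g_t}{e_t}_P,\qquad\E[\|m_t\|^2\mid\F_t]\le2V_t,\label{rep}\\
\ip{\theta-\theta_t}{m_t}=4\|\theta_t-\theta\|^2-4\|\theta_{t+1}-\theta\|^2+\tfrac1{16}\|m_t\|^2.\label{ogd}
\end{gather}

\begin{theorem}[{\bf a.s.\ convergence with a constant batch size}]\label{thm:as}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose that for some solution $x^*$, the function $A(x^*,\cdot)$ agrees $P$-a.e.\ with a constant plus an element of $\Hs^n$. Then for any $N\ge1$, the sequence $\{x_k\}$ generated by ({\bf kcv-MFBS}) converges a.s.\ to a solution of (SGE).
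\end{theorem}
\begin{proof}
The set $\mathcal Z=\{(x,\theta):0\in T(x),\ g_\theta=A(x,\cdot)\text{ a.e.}\}$ is nonempty. Fix any $(x^*,\theta^*)\in\mathcal Z$. Since $-A(x^*)\in B(x^*)$, we have $\ip{A(x^*)+b_k}{y_k-x^*}\ge0$. Lemma~\ref{lem:key}(i), \eqref{rep} and \eqref{ogd} then give, for $t\in I_k$,
\[
0\le\ip{\bar a_t+b_k}{y_k-x^*}-\tfrac34\lambda V_t+4\lambda\big(\|\theta_t-\theta^*\|^2-\E[\|\theta_{t+1}-\theta^*\|^2\mid\F_t]\big).
\]
Multiply by $2\gamma/N$, sum over $I_k$ and condition on $\F_{kN}$. Then apply Lemma~\ref{lem:outer} and Lemma~\ref{lem:key}(ii). With $E_k=\|x_k-x^*\|^2+400\gamma^2N^{-2}\|\theta_{kN}-\theta^*\|^2$, this yields
\[
\E[E_{k+1}+Q_{k+1}\mid\F_{kN}]\le E_k+Q_k-\tfrac14(\Delta_k+\Delta_k')-\frac{(75-48)\gamma^2}{N^2}\,\E\Big[\sum_{t\in I_k}V_t\Bigm|\F_{kN}\Big].
\]
So $E_k+Q_k$ is a nonnegative supermartingale and converges a.s. Moreover, $\Delta_k$, $\Delta'_k$ and $V_t$ have summable expectations, and hence so does $\|\zeta_k\|^2$. These quantities and $Q_k$ therefore tend to zero a.s., and $E_k$ converges a.s.

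As in \cite{cp}, apply this to a countable dense subset of $\mathcal Z$. Almost surely, $E_k$ then converges for all points of $\mathcal Z$ simultaneously. Fix such an outcome, and let $(x,\theta)$ be the weak limit of a subsequence of the bounded sequence $(x_k,\theta_{kN})$. Along this subsequence $y_k\to x$, and
\[
T(y_k)\ni A(y_k)+b_k=(x_k-x_{k+1})/\gamma-\zeta_k\to0 .
\]
The graph of $T$ is closed, so $0\in T(x)$. The map $\theta\mapsto g_\theta$ is bounded and linear into $L^2$, and $\|A(y_k,\cdot)-g_{kN}\|_P^2=V_{kN}\to0$. Hence $g_\theta=A(x,\cdot)$ a.e., that is, $(x,\theta)\in\mathcal Z$. By Opial's lemma, the whole sequence converges weakly to a point of $\mathcal Z$.
\end{proof}

The rate statements rest on the following bound, which holds for all test points at once.

\begin{lemma}\label{lem:master}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $M=KN$. There is a random variable $R$ with $\E[R]\le C\gamma\Phi_M(x_0)/(KN^2)$ such that, for all $y$ and all $z\in T(y)$,
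\[
\ip{z}{\bar x_K-y}\le\frac{2\|x_0-y\|^2}{\gamma K}+\frac{C\gamma\Phi_M(y)}{KN^2}+R .
\]
\end{lemma}
\begin{proof}
{\em Step 1: comparators.} Given $y$ and $f\in\Hs^n$, put $u=A(y,\cdot)$ and $\theta=(A(y)-Pf,f)$. Let $\nu=\|A(x_0,\xi')-A(x_0)\|$. Then
\begin{equation}\label{comp}
\|u-g_\theta\|_P^2=\Var(u-f),\qquad\|\theta-\theta_0\|^2\le3L^2\|y-x_0\|^2+4\|f\|_\Hs^2+3\nu^2 .
\end{equation}
Since $\Var(f)\le\|f\|_\Hs^2$ for all $f$, we also have $\E[\nu^2]=\Var(A(x_0,\cdot))\le2\Phi_M(x_0)$.

{\em Step 2: the initial estimate.} Consider the initialization batch, with the same notation as for the other batches, and take $y=x_0$. There $e_t=u-g_t$, so $\ip{g_\theta-g_t}{e_t}_P\ge\frac12V_t-\frac12\Var(u-f)$. Summing \eqref{ogd} over the batch and using \eqref{rep} gives
\[
\tfrac38\sum\nolimits_t\E[V_t]\le4\E[\|\theta-\theta_0\|^2]+\tfrac N2\Var(u-f).
\]
By \eqref{comp} and $N\le M$, the infimum of the right side over $f$ is at most $C\Phi_M(x_0)$. In this batch $\lambda=0$, so each $a_t$ has conditional mean $A(x_0)$ and conditional variance at most $V_t$. Hence
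\begin{equation}\label{init}
\E[\|\zeta_{-1}\|^2]\le C\Phi_M(x_0)/N^2 .
\end{equation}

{\em Step 3: the main run.} Let $z\in T(y)$, so that $z-A(y)\in B(y)$. Monotonicity of $B$ gives $\ip{z}{y_k-y}\le\ip{A(y)+b_k}{y_k-y}$. Apply Lemma~\ref{lem:key}(i) and sum over $t<M$, writing $k(t)=\lfloor t/N\rfloor$. We obtain
\[
M\ip{z}{\bar x_K-y}\le\Sigma_1+\Sigma_2+\lambda\Sigma_3-\tfrac78\lambda\sum\nolimits_tV_t,
\]
where
\[
\Sigma_1=N\sum_{k<K}\ip{A_k+b_k}{y_k-y},\quad\Sigma_2=\sum_t\ip{\bar a_t-a_t}{y_{k(t)}-y},\quad\Sigma_3=\sum_t\ip{u-g_t}{e_t}_P .
\]
We bound each $\Sigma_j$ up to a remainder $R_j$ that does not depend on $y$, $z$ or $f$. Let $V=\sum_{t<M}\E[V_t]$.

By Lemma~\ref{lem:outer}, $\Sigma_1\le\frac N{2\gamma}\|x_0-y\|^2+R_1$, where
\[
R_1=4N\gamma\|\zeta_{-1}\|^2+8N\gamma\sum_{k=0}^{K-1}\|\zeta_k\|^2,\qquad\E[R_1]\le\frac{C\gamma\Phi_M(x_0)}N+\frac{24\gamma V}N .
\]
The bound on $\E[R_1]$ comes from \eqref{init} and Lemma~\ref{lem:key}(ii).

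By Young's inequality, $\Sigma_2\le\frac N{2\gamma}\|x_0-y\|^2+R_2$, where
\[
R_2=\frac\gamma{2N}\Big\|\sum_t(\bar a_t-a_t)\Big\|^2+\sum_t\ip{\bar a_t-a_t}{y_{k(t)}-x_0},\qquad\E[R_2]\le\frac{\gamma V}N .
\]

For $\Sigma_3$, use \eqref{rep} to write
\[
\ip{u-g_t}{e_t}_P=\ip{u-g_\theta}{e_t}_P+\ip{\theta-\theta_t}{m_t}+\ip{\theta-\theta_0}{\bar m_t-m_t}+\ip{\theta_0-\theta_t}{\bar m_t-m_t}.
\]
The first term is at most $2\Var(u-f)+\frac18V_t$. The second telescopes by \eqref{ogd}. We sum the third over $t$ and then apply Young's inequality. This gives $\Sigma_3\le8\|\theta-\theta_0\|^2+2M\Var(u-f)+R_3$, where
\[
R_3=\sum_t\Big(\tfrac18V_t+\tfrac1{16}\|m_t\|^2+\ip{\theta_0-\theta_t}{\bar m_t-m_t}\Big)+\tfrac1{16}\Big\|\sum_t(\bar m_t-m_t)\Big\|^2,\qquad\E[R_3]\le\tfrac38V .
\]
Using \eqref{comp} and minimizing over $f$, we find
\[
\Sigma_3\le24L^2\|x_0-y\|^2+32\Phi_M(y)+24\nu^2+R_3 .
\]

By \eqref{steps}, $24\lambda L^2\le N/\gamma$. The stated inequality therefore holds with
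\[
MR=R_1+R_2+\lambda R_3+24\lambda\nu^2-\tfrac78\lambda\sum\nolimits_tV_t .
\]
In the resulting bound on $\E[MR]$, the coefficient of $V$ is $25\gamma/N-\lambda/2=0$. The other terms total at most $C\gamma\Phi_M(x_0)/N$.
\end{proof}

\begin{theorem}[{\bf Rate statement}]\label{thm:rate}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose $\bar\Phi_M\le\Psi^2$, where $M=KN$ and $\Psi>0$. Then ({\bf kcv-MFBS}) satisfies
\begin{equation}\label{rate}
\E[G(\bar x_K)]\le\frac{2D^2}{\gamma K}+\frac{C\gamma\Psi^2}{KN^2}.
\end{equation}
With $\gamma=\min\{\frac1{400L},\frac{DN}\Psi\}$, this becomes
\begin{equation}\label{rate2}
\E[G(\bar x_K)]\le C\Big(\frac{LD^2}K+\frac{D\Psi}M\Big).
\end{equation}
In particular, suppose that each $A(y,\cdot)$ with $y\in\X$ is a constant plus a function of $\Hs$-norm at most $\Psi$. Then with $N=1$ and this $\gamma$, we have $\E[G(\bar x_K)]\le C(LD^2+D\Psi)/K$ for all $K\ge1$.
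\end{theorem}
\begin{proof}
In Lemma~\ref{lem:master}, take the supremum over $(y,z)$ and then the expectation. This gives \eqref{rate}, and substituting $\gamma$ gives \eqref{rate2}. In the last case $\bar\Phi_M\le\Psi^2$ for all $M$, and $\gamma$ does not depend on $K$.
\end{proof}

\noindent{\bf Comment.} The theorem applies on any probability space. If the variance of $A(y,\cdot)$ is at most $\varsigma^2$ on $\X$, then $\Psi=\varsigma\sqrt M$ is valid for every kernel, and \eqref{rate2} recovers the black-box rate.

For the Cournot game of Section~\ref{sec:ex}, take $\kappa(\xi,\xi')=\frac1n\sum_j\min\{\xi_j,\xi'_j\}$. The kernel $\min$ on $[0,1]$ has squared norm $\int_0^1|f'|^2$ on functions vanishing at $0$. So \eqref{aron} gives $\Psi=n$. With bounded strategy sets, $\Oh((LD^2+nD)/\epsilon)$ evaluations suffice, even though $\xi$ has dimension $n$.

For H\"older classes we use a multilevel kernel, in the spirit of Heinrich's multilevel method \cite{heinrich}.

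\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{a4}, for each $M\ge1$ there is an explicit kernel with constant kernel mean such that
\[
\bar\Phi_M^{1/2}\le CH\times\begin{cases}1,&r>1/2,\\ \log(2M),&r=1/2,\\ M^{1/2-r},&r<1/2.\end{cases}
\]
\end{lemma}
\begin{proof}
Partition $[0,1]^d$ into $2^{ld}$ dyadic cubes. Let $\Hs_l$ consist of the functions that are polynomials of degree less than $s$ on each cube, with the $L^2(P)$ norm. Let $\kappa_l$ be its reproducing kernel, and let $\Pi_l$ be the orthogonal projection onto $\Hs_l^n$. By scaling, $\kappa_l(\xi,\xi)\le C_02^{ld}$, where $C_0$ depends only on $d$ and $s$. Also $P\kappa_l(\cdot,\xi)=1$, because $\Hs_l$ contains the constants. Set
\[
J=\Big\lfloor\frac{\log_2M}d\Big\rfloor,\qquad\omega_l=2^{l(d/2-s)},\qquad\bar\omega=\sum_{l=0}^J\omega_l,\qquad\kappa=\sum_{l=0}^J\frac{\omega_l}{\bar\omega\,C_02^{ld}}\,\kappa_l .
\]
Then $\kappa(\xi,\xi)\le1$.

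Let $y\in\X$ and $u=A(y,\cdot)-A(y)$. Taylor's theorem on each cube gives $\|u-\Pi_lu\|_P\le CH2^{-ls}$. Hence $f_0=\Pi_0u$ and $f_l=(\Pi_l-\Pi_{l-1})u$ satisfy $\|f_l\|_P\le CH2^{-ls}$. For $f=\sum_{l\le J}f_l=\Pi_Ju$, inequality \eqref{aron} gives
\[
\|f\|_\Hs^2\le CH^2\bar\omega\sum_{l\le J}\frac{2^{l(d-2s)}}{\omega_l}=CH^2\bar\omega^2 .
\]
Moreover, $M\Var(u-f)\le CH^22^{J(d-2s)}\le CH^2\bar\omega^2$. Summing the geometric series $\bar\omega$ completes the proof.
\end{proof}
With this kernel, a step of \eqref{inner} touches one cube per level, so its overhead is $\Oh(n\log(2M))$ operations. If $r>\frac12$, the same proof works with $J=\infty$. The kernel is then independent of $M$, and Theorem~\ref{thm:as} applies whenever a solution exists.

\begin{corollary}[{\bf Complexity under monotone scenarios}]\label{cor:holder}
Under Assumptions~\ref{a1}--\ref{a4}, ({\bf kcv-MFBS}) attains $\E[G(\bar x_K)]\le\epsilon$ with $C(1+LD^2/\epsilon)$ resolvents and $C(1+LD^2/\epsilon+M_\epsilon)$ evaluations, where
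\[
M_\epsilon=\begin{cases}HD/\epsilon,&r>1/2,\\ (HD/\epsilon)\log(2+HD/\epsilon),&r=1/2,\\ (HD/\epsilon)^{2/(1+2r)},&r<1/2.\end{cases}
\]
\end{corollary}
\begin{proof}
Take $K=\lceil CLD^2/\epsilon\rceil$ and $N=\lceil CM_\epsilon/K\rceil$, so that $CM_\epsilon\le M\le K+CM_\epsilon$. For $C$ large enough, Lemma~\ref{lem:kernel} shows that each term of \eqref{rate2} is at most $\epsilon/2$.
\end{proof}

\subsection{Convergence analysis under strongly monotone $T$}
Restarting preserves the additive form of the complexity.

\begin{proposition}[{\bf Complexity under strong monotonicity}]\label{prop:strong}
Let Assumptions~\ref{a1} and \ref{a2} hold. Let $T$ be $\sigma$-strongly monotone with zero $x^*$, where $0<\sigma\le L$. Suppose there are $\beta\in[\frac12,1]$ and $\Psi>0$ such that, for every $M$, some kernel satisfies $\bar\Phi_M\le\Psi^2M^{2-2\beta}$. Let $\|x_0-x^*\|\le D_0$ and $\epsilon\le D_0^2$. Then restarted ({\bf kcv-MFBS}) attains $\E[\|\hat x-x^*\|^2]\le\epsilon$ with
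\[
\Oh\Big(\frac L\sigma\log\frac{2D_0^2}\epsilon+\Big(\frac{\Psi^2}{\sigma^2\epsilon}\Big)^{\frac1{2\beta}}\Big)
\]
evaluations. The first term alone bounds the number of resolvents.
\end{proposition}
\begin{proof}
Take $\gamma=1/(400L)$ and $K=\lceil160/(\gamma\sigma)\rceil$. Apply Lemma~\ref{lem:master} with $y=(\mathbf I+T/\sigma)^{-1}(\bar x_K)$ and $z=\sigma(\bar x_K-y)$. Strong monotonicity gives $\|y-x^*\|\le\frac12\|\bar x_K-x^*\|$. Hence
\[
\ip{z}{\bar x_K-y}\ge\tfrac\sigma4\|\bar x_K-x^*\|^2,\qquad\|x_0-y\|^2\le2\|x_0-x^*\|^2+\tfrac12\|\bar x_K-x^*\|^2 .
\]
Since $160\le\gamma\sigma K\le161$, rearranging yields
\[
\E[\|\bar x_K-x^*\|^2]\le\tfrac18\|x_0-x^*\|^2+C\Psi^2\sigma^{-2}M^{-2\beta}.
\]
Perform $J=\lceil\log_8(2D_0^2/\epsilon)\rceil$ runs, starting each from the previous output, which lies in $\X$. In run $j$ take $N=\lceil2^{j-J}M_*/K\rceil$. The final error is at most
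\[
\frac\epsilon2+C\Psi^2\sigma^{-2}M_*^{-2\beta}\sum_{i\ge0}8^{-i}4^{\beta i}.
\]
This is at most $\epsilon$ for $M_*=(4C\Psi^2/(\sigma^2\epsilon))^{1/(2\beta)}$. The total number of evaluations is $\Oh(JK+M_*)$.
\end{proof}
When $\beta=1$, the dependence on accuracy is $\epsilon^{-1/2}$, compared with $\epsilon^{-1}$ in \cite{cs}.

\subsection{Convergence analysis under a monotone mean}
Without Assumption~\ref{a2}, we use the anchor of Alacaoglu and Malitsky \cite{am} and replace their full evaluation of the mean by an interpolant. We call the result the {\em interpolated control variate} scheme ({\bf icv-MFBS}).

Let $N\ge4$ and let $K$ be a multiple of $N$. Run \eqref{outer} with $\gamma=1/(8L)$ and $\alpha=1/N$, in epochs of $N$ iterations. During the first epoch, $\tilde x_k=\tilde y_k=x_0$. During each later epoch, $\tilde x_k$ and $\tilde y_k$ are the averages of $x_{j+1}$ and of $y_j$ over the iterations $j$ of the previous epoch. Note that $\tilde y_k\in\X$.

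At the start of each epoch, split $[0,1]^d$ into $\lceil N^{2/d}\rceil^d$ equal cubes. On each cube, interpolate $A(\tilde y_k,\cdot)$ by a polynomial of degree less than $s$, at a rescaled copy of one fixed unisolvent set. This takes at most $CN^2$ evaluations. By Taylor's theorem, the interpolant $g$ satisfies
\[
\|A(\tilde y_k,\cdot)-g\|_P\le\eta\triangleq CHN^{-2r}.
\]
The estimate $A_k$ is $Pg$ plus the average of $A(y_k,\xi)-g(\xi)$ over $N$ fresh samples. The estimate $A_{-1}$ is formed in the same way at $x_0$, using the first interpolant.

\begin{proposition}[{\bf Complexity under a monotone mean}]\label{prop:mean}
Under Assumptions~\ref{a1}, \ref{a3} and \ref{a4}, ({\bf icv-MFBS}) uses at most $CKN$ evaluations and satisfies
\[
\E[G(\bar x_K)]\le\frac{12LD^2}K+\frac{CH^2}{LN^{1+4r}} .
\]
Consequently, the upper bound in Theorem~\ref{thm:main}(b) holds.
\end{proposition}
\begin{proof}
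The $K/N$ interpolants and the $K+1$ batches cost at most $CKN$ evaluations. The errors $\zeta_k$ are martingale differences. They satisfy $\E[\|\zeta_{-1}\|^2]\le\eta^2/N$ and
\[
\E[\|\zeta_k\|^2]\le\tfrac3N\,\E\big[L^2\|y_k-\tilde x_k\|^2+L^2\|\tilde x_k-\tilde y_k\|^2+\eta^2\big].
\]
Applying convexity of the squared norm epoch by epoch gives
\[
\sum_{k<K}\|\tilde x_k-\tilde y_k\|^2\le\sum_{k<K}\Delta_k',\qquad\alpha\sum_{k<K}\big(\|\tilde x_k-y\|^2-\|x_{k+1}-y\|^2\big)\le\|x_0-y\|^2 .
\]
For $z\in T(y)$, monotonicity of $T$ gives
\[
\ip{z}{y_k-y}\le\ip{A_k+b_k}{y_k-y}-\ip{\zeta_k}{y_k-x_0}+\ip{\zeta_k}{y-x_0}.
\]
Multiply by $2\gamma$ and sum over $k$. Use Lemma~\ref{lem:outer} and $2\gamma\ip{\sum_k\zeta_k}{y-x_0}\le D^2+\gamma^2\|\sum_k\zeta_k\|^2$. Taking the supremum and then the expectation, we get
\[
2\gamma K\,\E[G(\bar x_K)]\le3D^2+\frac{8\gamma^2\eta^2}N+\sum_{k<K}\E\Big[17\gamma^2\|\zeta_k\|^2-\tfrac1N\|\tilde x_k-y_k\|^2-\tfrac14\Delta'_k\Big].
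\]
Since $51\gamma^2L^2\le1$ and $N\ge4$, the right side is at most $3D^2+59K\gamma^2\eta^2/N$. This proves the rate.

Finally, choose $N\asymp(H^2/(L\epsilon))^{1/(1+4r)}$ and $K\asymp LD^2/\epsilon$. As $\epsilon\to0$ we have $N=o(K)$, so $K$ can be taken to be a multiple of $N$.
\end{proof}

\section{Lower Bounds}\label{sec:low}
Lower bounds for randomized methods often hide a chain of coordinates \cite{ws} and place the noise on the first coordinate not yet discovered \cite{acdfsw}. Here the mean must be monotone, every scenario must be Lipschitz, and the noise must be small for every $\xi$. To meet all three requirements, we replace the chain by a tree with one branch per cell of $[0,1]^d$. We then locate the boundary of the discovered region with a Snell envelope \cite{snell}.

\subsection{A gate on a tree}
Let $\Ws$ be the set of words of length at most $h\ge1$ over $\{1,\dots,q\}$. We view it as a tree with root $\varnothing$, in which $w$ has children $w1,\dots,wq$ and the leaves have length $h$. Put $\mu_w=q^{-|w|}$ and $\|Y\|_\mu^2=\sum_w\mu_wY_w^2$. We write $\avg_i$ for the average over $i\in\{1,\dots,q\}$.

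Let $Y\in[0,1]^\Ws$. At the leaves, set $Z_w=Y_w$ and $W_w=0$. At all other words, set
\[
Z_w=\max\{Y_w,\avg_iZ_{wi}\},\qquad\rho_w=\big(\avg_i(Z_w-Z_{wi})^2\big)^{1/2},\qquad W_w=\min\{Y_w,\sqrt2\,\rho_w\}.
\]
This defines a map $Y\mapsto W(Y)$ with $0\le W_w\le Y_w$.

\begin{lemma}\label{lem:gate}
For $Y,Y'\in[0,1]^\Ws$, the following hold.

\noindent(i) $\|W(Y)\|_\mu\le\sqrt2$.

\noindent(ii) $\|W(Y)-W(Y')\|_\mu\le3\|Y-Y'\|_\mu$.

\noindent(iii) If $|w|<h$ and $Y$ vanishes on the subtrees rooted at $q/2$ or more children of $w$, then $W_w=Y_w$.
\end{lemma}
\begin{proof}
For any $\phi\in\R^\Ws$ we have the telescoping identity
\begin{equation}\label{tel}
\sum_{|w|<h}\mu_w(\avg_i\phi_{wi}-\phi_w)=\sum_{|w|=h}\mu_w\phi_w-\phi_\varnothing .
\end{equation}
(i) Since $\avg_iZ_{wi}\le Z_w\le1$,
\[
\rho_w^2=\avg_iZ_{wi}^2-Z_w^2+2Z_w(Z_w-\avg_iZ_{wi})\le\avg_i(1-Z_{wi})^2-(1-Z_w)^2 .
\]
By \eqref{tel}, $\sum_{|w|<h}\mu_w\rho_w^2\le1$, which gives the claim.

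(ii) Let $\delta=Y-Y'$, $\chi=Z-Z'$ and $\bar\chi_w=\avg_i\chi_{wi}$. The difference of two maxima lies between the differences of their arguments. So for $|w|<h$ there is $\vartheta\in[0,1]$ with $\chi_w=\vartheta\delta_w+(1-\vartheta)\bar\chi_w$. Hence
\[
\chi_w^2+\tfrac12(\chi_w-\bar\chi_w)^2\le\vartheta\delta_w^2+(1-\vartheta)\bar\chi_w^2+\vartheta(\delta_w^2+\bar\chi_w^2)\le2\delta_w^2+\bar\chi_w^2 .
\]
Using this and $\bar\chi_w^2\le\avg_i\chi_{wi}^2$, we obtain
\begin{align*}
(\rho_w-\rho_w')^2\le\avg_i(\chi_w-\chi_{wi})^2&=\avg_i\chi_{wi}^2-\bar\chi_w^2+(\chi_w-\bar\chi_w)^2\\
&\le2(\avg_i\chi_{wi}^2-\chi_w^2)+4\delta_w^2 .
\end{align*}
At the leaves $\chi=\delta$, so \eqref{tel} gives $\sum_{|w|<h}\mu_w(\rho_w-\rho_w')^2\le4\|\delta\|_\mu^2$. The claim follows from $(W_w-W_w')^2\le\delta_w^2+2(\rho_w-\rho_w')^2$.

(iii) At those children $Z_{wi}=0$. Therefore $2\rho_w^2\ge Z_w^2\ge Y_w^2$.
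\end{proof}

\subsection{The hard instances}
Let $\pi:\Ws\to\{1,\dots,n\}$ be injective, and let $\mathbf e_w$ be the $\pi(w)$-th coordinate vector of $\R^n$. The map $UY=\sum_w\sqrt{\mu_w}\,Y_w\mathbf e_w$ is an isometry from $(\R^\Ws,\|\cdot\|_\mu)$ into $\R^n$. Let $\X$ be the ball of radius $\sqrt{h+1}$ about the origin, let $B$ be its normal cone, and let $\Pi_\X$ be the projection onto it. With $\tau=\frac1{8(h+1)}$, set
\[
X_w(x)=\mu_w^{-1/2}\ip{\Pi_\X x}{\mathbf e_w},\qquad Y_w(x)=\min\{1,(X_w(x)-\tau)_+\}.
\]
The map $x\mapsto Y(x)$ is $1$-Lipschitz.

Define $S_i$ by $(S_iY)_{wi}=Y_w$ for $|w|<h$, with all other entries zero, and let $S=\sum_iS_i$. Then $\|S_iY\|_\mu\le q^{-1/2}\|Y\|_\mu$ and $\|SY\|_\mu\le\|Y\|_\mu$. Consequently,
\[
F(x)\triangleq x-\mathbf e_\varnothing-USY(x)
\]
is the identity minus a nonexpansive map. It is therefore monotone and $2$-Lipschitz.

Let $q$ be the $d$-th power of an integer, and partition $[0,1]^d$ into $q$ equal cubes, called cells. Fix a smooth function $\psi\ge0$ with integral one and compact support in $(0,1)^d$. Let $\psi_i$ be its copy on cell $i$, obtained by rescaling the argument, so that $P\psi_i=1/q$. When $q=1$ we also allow $\psi_1\equiv1$. Writing $W(x)=W(Y(x))$, define
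\[
F(x,\xi)\triangleq F(x)+USW(x)-q\sum\nolimits_i\psi_i(\xi)\,US_iW(x).
\]
Its mean is $F(x)$. The $\psi_i$ have disjoint supports and $C^s$ norm at most $Cq^r$. By Lemma~\ref{lem:gate}(i) and (ii), there is a constant $C_1$, depending only on $d$ and $s$, such that
\begin{equation}\label{consts}
F(\cdot,\xi)\text{ is }C_1\sqrt q\text{-Lipschitz},\qquad\|F(x,\cdot)-F(x)\|_{C^s}\le C_1q^{1/2+r}
\end{equation}
for all $x$ and $\xi$. Neither bound depends on $h$.

\begin{proposition}[{\bf Hardness of the tree instances}]\label{prop:tree}
Let $n$ be sufficiently large in terms of $q$ and $h$. For every method making $M\le qh/8$ evaluations, there is a $\pi$ for which the problem $0\in F(x)+B(x)$ has $\E[G(\hat x)]\ge\frac1{32}$.
\end{proposition}
\begin{proof}
Draw $\pi$ uniformly at random and fix the internal randomness of the method. Treat the output as query number $M+1$. Since $G\ge0$, it suffices to show that $G(\hat x)\ge\frac1{16}$ with probability at least $\frac12$.

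{\em Step 1: revealed words.} Let $i_t$ be the cell containing the value of $\xi$ in query $t$. Put $\Rs_0=\{\varnothing\}$. Form $\Rs_t$ from $\Rs_{t-1}$ by adding, for each $w\in\Rs_{t-1}$ with $|w|<h$,
\begin{itemize}
\item the child $wi_t$, and
\item all children of $w$, if more than $q/2$ of them lie in $\Rs_{t-1}$.
\end{itemize}
Each $\Rs_t$ is closed under taking prefixes. Call query $t$, at the point $x$, {\em regular} if $X_w(x)\le\tau$ for all $w\notin\Rs_{t-1}$.

The answer to query $t$ is
\[
x-\mathbf e_\varnothing-US(Y-W)-q\psi_{i_t}(\xi)\,US_{i_t}W .
\]
Suppose $Y$ is supported on $\Rs_{t-1}$. Then so is $W$. By Lemma~\ref{lem:gate}(iii), a non-leaf $w$ can have $Y_w\ne W_w$ only if more than $q/2$ of its children lie in $\Rs_{t-1}$. Hence the answer depends on $\pi$ only through its restriction to $\Rs_t$.

Consider the modified run in which answer $t$ is computed after setting $Y_w=0$ for all $w\notin\Rs_{t-1}$. In this run, query $t$ and the set $\Rs_t$ are determined by the values of $\pi$ exposed on $\Rs_{t-1}$. Given those values, each remaining $\pi(w)$ is uniform on at least $n-|\Ws|$ positions. A point of $\X$ has at most $(h+1)q^h/\tau^2$ coordinates exceeding $\tau q^{-h/2}$. So the probability that some query is not regular is at most
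\[
\frac{(M+1)\,|\Ws|\,(h+1)\,q^h}{\tau^2\,(n-|\Ws|)},
\]
which is at most $\frac12$ for large $n$. If all its queries are regular, the modified run coincides with the true run.

{\em Step 2: many leaves stay hidden.} We claim that for any sequence $i_1,\dots,i_M$, at least a third of the leaves lie outside $\Rs_M$. Extend the sequence so that every letter recurs infinitely often, and let $t(w)$ be the first time at which $w\in\Rs_t$.

At time $t(w)$, no child of $w$ is present. Each later step adds at most one child, as long as at most $q/2$ are present. Hence at least half of the children satisfy $t(wi)-t(w)\ge q/2$. Call these edges slow and the others fast.

The path to a uniformly random leaf has at most $h/2$ fast edges in expectation. The path to a leaf in $\Rs_M$ has at most $2M/q\le h/4$ slow edges, and so at least $3h/4$ fast ones. By Markov's inequality, such leaves form a fraction at most $\frac23$.

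{\em Step 3: the gap.} If $\hat x\notin\X$, then $G(\hat x)=\infty$. So let $\hat x\in\X$ be regular. Put $y=UX^\circ$, where
\[
X^\circ_w=1-|w|\tau\quad(w\in\Rs_M),\qquad X^\circ_w=\tfrac12-|w|\tau\quad(w\notin\Rs_M).
\]
Then $y\in\X$ and $Y_w(y)=X_w^\circ-\tau$ for all $w$. Let $\partial$ be the set of words outside $\Rs_M$ whose parent lies in $\Rs_M$. Direct substitution gives $F(y)=-\frac12U\mathbf 1_\partial$. The sum $\sum_{w\in\partial}\mu_w$ is the fraction of leaves outside $\Rs_M$, which is at least $\frac13$. Since $F(y)\in T(y)$,
\[
G(\hat x)\ge\ip{F(y)}{\hat x-y}=\tfrac12\sum_{w\in\partial}\mu_w\big(X_w^\circ-X_w(\hat x)\big)\ge\tfrac16\big(\tfrac12-(h+1)\tau\big)=\tfrac1{16}.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}
Rescale the tree instances by setting
\[
A(x,\xi)=\frac{La}{C_1\sqrt q}\,F\Big(\frac xa,\xi\Big),\qquad a=\frac{D}{2\sqrt{h+1}},\qquad h+1=\Big\lfloor\frac{LD^2}{256\,C_1\sqrt q\,\epsilon}\Big\rfloor,
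\]
with $B$ the normal cone of the centered ball of radius $D/2$. By \eqref{consts}, the scenarios are $L$-Lipschitz and $\|A(x,\cdot)-A(x)\|_{C^s}\le Laq^r$. The gap is multiplied by $La^2/(C_1\sqrt q)\ge64\epsilon$. Provided $h\ge1$, Proposition~\ref{prop:tree} shows that accuracy $\epsilon$ requires more than $qh/8$ evaluations.

{\em Part (b).} We have $Laq^r\le C(L\epsilon)^{1/2}q^{r+1/4}$. So Assumption~\ref{a4} holds if $q$ is the largest $d$-th power not exceeding $c\,(H^2/(L\epsilon))^{2/(1+4r)}$, with $c$ small enough. For this choice $\sqrt q\,\epsilon\to0$, and hence $h\to\infty$. For small $\epsilon$, the number of evaluations needed therefore exceeds
\[
\frac{qh}8\ge c\,\frac{\sqrt q\,LD^2}\epsilon\ge c\,\frac{LD^2}\epsilon\Big(\frac{H^2}{L\epsilon}\Big)^{\frac1{1+4r}}.
\]

{\em Part (a).} First take $q=1$ and $\psi_1\equiv1$. Then $A(x,\xi)=A(x)$, so Assumptions~\ref{a1}--\ref{a4} hold, and $cLD^2/\epsilon$ evaluations are needed. This is the familiar deterministic order (cf.\ \cite{ox}).

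The second term comes from Bakhvalov's argument \cite{bakh}. Let $n=1$, and let $B$ be the normal cone of $\X=[-D/2,D/2]$. For a $d$-th power $q$ and independent uniform signs $\sigma_1,\dots,\sigma_q$, put
\[
A(x,\xi)=\eta\sum\nolimits_i\sigma_i\psi_i(\xi),\qquad\eta=cHq^{-r}.
\]
For small $c$, Assumptions~\ref{a1}--\ref{a4} hold. With $\Sigma=\sum_i\sigma_i$, the gap is $\frac\eta q(\Sigma x+\frac D2|\Sigma|)$ on $\X$ and is infinite elsewhere. We may thus assume $\hat x\in\X$.

Suppose the method makes at most $q/8$ evaluations and is told the sign of every cell it visits. The sum $\Sigma'$ of these signs satisfies $\E[(\Sigma')^2]\le q/8$, and the other signs remain conditionally uniform. Hence $\E[\Sigma\hat x]=\E[\Sigma'\hat x]\ge-\frac D2\sqrt{q/8}$. On the other hand, H\"older's inequality gives
\[
\E|\Sigma|\ge\frac{(\E\Sigma^2)^{3/2}}{(\E\Sigma^4)^{1/2}}\ge\sqrt{q/3}.
\]
So $\E[G(\hat x)]\ge cHDq^{-r-1/2}$ for some choice of signs. This exceeds $\epsilon$ for a suitable $q\asymp(HD/\epsilon)^{2/(1+2r)}$.

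The larger of the two lower bounds is at least half their sum. Together with Corollary~\ref{cor:holder} and Proposition~\ref{prop:mean}, this proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Concluding remarks}
When the distribution is known, growing batches are not needed to solve a monotone stochastic generalized equation at the deterministic rate. One sample per iteration suffices if the scenarios are monotone and their dependence on $\xi$ is captured by a bounded kernel. On H\"older classes, the optimal exponent is below $2$ for every positive smoothness. Its value depends on whether the scenarios or only their mean are monotone. For a Lipschitz dependence on one random variable, the two complexities are $\epsilon^{-1}$ and $\epsilon^{-6/5}$.

A logarithmic gap remains in Theorem~\ref{thm:main}(a) at $s=d/2$. For $s>d/2$ we have determined the order in $\epsilon$, but not the optimal joint dependence on $L$ and $H$. The tree instances have very large dimension, so faster methods may exist when $n$ is small. Finally, the constants in \eqref{steps} were chosen to simplify the proofs, and the schemes have not been tested numerically.

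\end{document}
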